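# Minimax Guarantees for Nonlinear Representation Learning: Dependent Data, Short Trajectories, Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on many tasks should yield an accurate representation even when each task supplies little data. We study this question for tasks that compose a shared nonlinear representation $g_\star\in\mathcal G$, with values in $\mathbb R^r$, and task-specific linear heads with $d_y$ outputs. Covariate distributions may differ between tasks, and data may be sequentially dependent within a task. For $T$ source tasks of length $N$, the transfer bound of Zhang, Lee, Ziemann, Pappas and Matni (2024) contains a term $d_yr/N$ that does not decrease with $T$. We show that least squares does incur this term, and we construct an estimator that avoids it. Given $N'$ target samples, its excess risk is of order

$$\frac{\sigma^2d_yr}{N'}+\mu_X\mu_F\frac{\sigma^2}{N}\left(\sqrt{\frac{d_y\min\{d_y,r\}H}{T}}+\frac HT\right),$$

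where $\sigma^2$ is the noise level, $\mu_X\mu_F$ is their task-diversity coefficient, and $H$ is essentially the metric entropy of $\mathcal G$. We further show that: 1. this rate is minimax optimal over classes of a given entropy, whenever it improves on learning from the target alone, 2. mixing affects only the sample requirement, through the square root of the previous factor, and 3. for well-spread heads, order $r+H/T$ samples per task suffice, up to a logarithm.

## 1 Introduction

Transfer learning fits features on a large collection of source tasks and reuses them on a target task. Often it is easier to add source tasks than to observe any one of them for longer, as with a fleet of robots that each record a short trajectory. It is therefore important to know how far more tasks can substitute for more data per task.

In the standard model, task $t$ has regression function $F_tg_\star$, where $F_t\in\mathbb R^{d_y\times r}$ and $g_\star\in\mathcal G$. Zhang et al. (2024) analyze two-stage empirical risk minimization (ERM) in this model with non-identical, $\phi$-mixing covariates. Suppressing logarithms and a target moment constant, their main theorem bounds the target excess risk by

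$$\frac{\sigma^2d_yr}{N'}+\mu_X\mu_F\sigma^2\left(\frac{d_yr}{N}+\frac{\mathrm C(\mathcal G)}{NT}\right)\quad\text{when}\quad N\gtrsim\Phi\,C^{1:T}_{4\to2}\left(d_yr+\frac{\mathrm C(\mathcal G)}T\right).\tag{1}$$

Here $\mathrm C(\mathcal G)$ is a log-covering number, $\Phi$ measures dependence, and $C^{1:T}_{4\to2}$ is a hypercontractivity constant of the mixture of tasks.

Two features of (1) limit the benefit of many tasks. The risk bound stops improving at $d_yr/N$, the cost of estimating source heads that are then discarded. Also, as we show, $C^{1:T}_{4\to2}\ge T$, so the sample requirement ("burn-in") grows linearly with the number of tasks. Our goal is to remove both limitations and to identify the optimal rate.

### 1.1 Related Work

**Multi-task linear regression:** Du et al. (2021) and Tripuraneni et al. (2021) give guarantees for shared linear representations. For independent data, Niu et al. (2024) and Cai et al. (2026) establish sharp two-term rates for estimating the shared subspace, in terms of the smallest nonzero eigenvalue of the task covariance. These are the closest precedents for the form of our rate. Multiplying two replicas of a task statistic to cancel noise bias appears in Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024). We borrow this idea, and we follow Niu et al. and Cai et al. in randomizing the heads in the lower bound. The estimators in these works are spectral and rely on linearity of the representation.

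**Nonlinear multi-task learning:** The general bounds of Du et al. (2021), Tripuraneni et al. (2020) and Zhang et al. (2024) pass through the prediction error on the source tasks, and hence pay for every source head. Aliakbarpour et al. (2023) show that a representation can be learned from tasks too small to be learned individually. Their setting is classification, with tasks drawn independently from a common distribution. We are not aware of a bound that removes the source-head term in the setting of (1).

**Learning from sequential data:** Ziemann and Tu (2022) show that hypercontractivity confines the effect of mixing to a burn-in. Zhang et al. (2023) treat linear representations with dependent data. Fitting many nuisance parameters can create a bias that averaging does not remove (Neyman and Scott, 1948), and feedback from noise to covariates is one source of such bias (Nickell, 1981). We use predictable weights, following the online debiasing method of Deshpande et al. (2018). Their method trades bias against variance. Our normalized step size makes the bias exponentially small at a constant-factor cost in variance.

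### 1.2 Contributions

- **A faster rate.** We replace $d_yr/N$ in (1) by a term that decays as $T^{-1/2}$. For scalar outputs it is $\sqrt{H/T}/N$, so the factor $r$ disappears as well.
- **A shorter burn-in.** Our requirement uses a per-task hypercontractivity constant, which carries no factor $T$. It also replaces $\Phi$ by $1+\sqrt\Phi$.
- **Matching lower bounds.** The rate is optimal jointly in $N,T,d_y,r,H,\sigma,\mu_X,\mu_F$. ERM cannot attain it, so a change of estimator is necessary.

**Theorem 1.1 (Main result, informal).** *Suppose that outputs are scalar, the source heads are well spread, and $\mathrm C(\mathcal G)\ge r$. Up to logarithms, $N\gtrsim C_{\rm mix}(r+\mathrm C(\mathcal G)/T)$ and $N'\gtrsim C_{\rm mix}r$ samples suffice for*

$$\mathrm{ER}\lesssim\frac{\sigma^2r}{N'}+\mu_X\mu_F\frac{\sigma^2}N\left(\sqrt{\frac{\mathrm C(\mathcal G)}T}+\frac{\mathrm C(\mathcal G)}T\right),$$

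*where $C_{\rm mix}$ depends only on per-task mixing and hypercontractivity. In the worst case, no estimator improves on both this rate and the target-only rate $\sigma^2\mathrm C(\mathcal G)/N'$.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbols $c,C,\lesssim$ involve only universal constants, which we do not optimize. We fix $K=10^5$. The covering number of $\mathcal G$ in the metric $\sup_x\|g(x)-g'(x)\|$, with centers in $\mathcal G$, is $\mathsf N_\infty(\mathcal G,\gamma)$. Task indices on samples are omitted when clear.

### 1.3 Problem Formulation

We observe independent trajectories from source tasks $t\in[T]$, each of length $N$, and from a target task $t=0$, of length $N'$. In task $t$,

$$y_i=F_tg_\star(x_i)+w_i,\qquad g_\star\in\mathcal G.$$

The covariates $x_i\in\mathsf X\subseteq\mathbb R^{d_x}$ are stationary, with an unknown marginal whose expectation is denoted $\mathsf E_t$. The excess risk of a predictor $h$ is $\mathrm{ER}(h)=\mathsf E_0\|h(X)-F_0g_\star(X)\|^2$.

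**Assumption 1.2 (Noise).** Each task has a filtration $(\mathscr F_i)$ for which $x_i$ is $\mathscr F_{i-1}$-measurable, $w_i$ is $\mathscr F_i$-measurable, and $\mathsf E[e^{\langle v,w_i\rangle}\mid\mathscr F_{i-1}]\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

Thus the noise may be heteroscedastic and may drive future covariates.

**Assumption 1.3 (Boundedness).** All heads lie in $\mathcal F=\{F:\|F\|_F\le B_{\mathcal F}\}$, and $\|g(x)\|\le B_{\mathcal G}$ for all $g\in\mathcal G$ and $x\in\mathsf X$.

**Assumption 1.4 (Hypercontractivity).** There is $\kappa\ge1$ such that $\mathsf E_tf^4\le\kappa(\mathsf E_tf^2)^2$ for every $t\in[T]$ and every $f=\langle u,g\rangle+\langle v,g_\star\rangle$ with $g\in\mathcal G$ and $u,v\in\mathbb R^r$. For $t=0$, this is required only with $v=0$.

**Assumption 1.5 ($\phi$-mixing).** There is a non-increasing sequence $\phi(i)\to0$, with $\phi(0)=1$, such that the following holds in every task. For all $i,j\ge1$, the conditional law of $(x_{j+i},x_{j+i+1},\dots)$ given $x_1,\dots,x_j$ is almost surely within total variation $\phi(i)$ of its unconditional law.

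The last two assumptions enter our results only through the block length

$$b_\star=\min\Big\{b\in\mathbb N:\ \frac1b\sum_{i=0}^{b-1}\sqrt{\phi(i)}\le\frac{10^{-6}}\kappa\Big\}.\tag{2}$$

This is always finite. With $\Phi=(\sum_{i\ge1}\sqrt{\phi(i)})^2$ as in (1), we have $b_\star\lesssim\kappa(1+\sqrt\Phi)$.

## 2 Main Results

Section 2.1 reduces transfer to bounding the source heads in a few directions. Section 2.2 explains the rate in an idealized setting. Section 2.3 constructs the estimator and states the main theorem, and Section 2.4 gives the lower bounds. Proofs not given here are in Appendix A. Throughout, $q=\min\{d_y,r\}$.

### 2.1 Task Diversity and a Low-Rank Decomposition

For $g\in\mathcal G$, define the Schur complement $\overline\Sigma^{(t)}_g$ by

$$v^\top\overline\Sigma^{(t)}_gv=\min_u\mathsf E_t\big(\langle u,g\rangle+\langle v,g_\star\rangle\big)^2.$$

**Definition 2.1 (Coverage; Zhang et al., 2024).** The coefficients $\mu_X,\mu_F>0$ are numbers such that, for all $g\in\mathcal G$ and $t\in[T]$,

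$$\overline\Sigma^{(0)}_g\preceq\mu_X\overline\Sigma^{(t)}_g,\qquad F_0^\top F_0\preceq\frac{\mu_F}T\sum_{t'=1}^TF_{t'}^\top F_{t'}.$$

Let $e(g)=\min_{F\in\mathbb R^{d_y\times r}}\mathrm{ER}(Fg)$. Call $V\in\mathbb R^{r\times q}$ *admissible for $g$* if $VV^\top\preceq\overline\Sigma_g^{(t)}$ for every $t\in[T]$. Such a matrix satisfies $\|V\|\le B_{\mathcal G}$.

**Lemma 2.2.** *Every $g\in\mathcal G$ has an admissible $V$ with $e(g)\le\frac{\mu_X\mu_F}T\sum_{t=1}^T\|F_tV\|_F^2$.*

*Proof.* Put $P=(\overline\Sigma_g^{(0)})^{1/2}$. Minimizing row by row gives $e(g)=\|F_0P\|_F^2$. Choose $Q\in\mathbb R^{r\times q}$ with orthonormal columns whose span contains the row space of $F_0P$. Then $V=\mu_X^{-1/2}PQ$ is admissible and $e(g)=\mu_X\|F_0V\|_F^2$. Now apply the definition of $\mu_F$. ∎

It therefore suffices to estimate sums of squares $\sum_t\|F_tV\|_F^2$. This can be done more accurately than by estimating each head.

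Our burn-in also involves the *spread* $\Lambda$ of the heads, defined as the smallest number in $[1,T]$ for which

$$\sum_{t\in[T]\setminus S}F_t^\top F_t\succeq\frac12\sum_{t\in[T]}F_t^\top F_t\quad\text{whenever }|S|<T/\Lambda.\tag{3}$$

This imposes no assumption, since (3) always holds with $\Lambda=T$. For random sign heads with $Td_y\gtrsim r$, we have $\Lambda\lesssim1$ with probability at least $0.99$ (Appendix A.5).

#### An Aside: The Mixture Hypercontractivity Constant

The constant $C^{1:T}_{4\to2}$ in (1) is the smallest number for which

$$\frac1T\sum_t\mathsf E_t\|h_t\|^4\le C^{1:T}_{4\to2}\Big(\frac1T\sum_t\mathsf E_t\|h_t\|^2\Big)^2$$

holds for all $h_t=F_t'g-F_tg_\star$ with $F_t'\in\mathcal F$ and $g\in\mathcal G$.

**Proposition 2.3.** *Unless $g_\star$ vanishes almost surely on every source task, $C^{1:T}_{4\to2}\ge T$. Moreover, the supremum of $C^{1:T}_{4\to2}$ over the true heads $F_1,\dots,F_T\in\mathcal F$ equals $T\kappa'$, where $\kappa'$ is the best constant for the source tasks in Assumption 1.4.*

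*Proof.* If only one $h_t$ is nonzero, the inequality requires $C^{1:T}_{4\to2}\ge T\,\mathsf E_t\|h_t\|^4/(\mathsf E_t\|h_t\|^2)^2\ge T$. Taking $g=g_\star$ and changing one head proves the first claim.

Next, take all true and candidate heads to be zero outside one row of one task. This produces a multiple of any $f$ in Assumption 1.4, so the supremum is at least $T\kappa'$. Conversely, Minkowski's inequality gives $\mathsf E_t\|h_t\|^4\le\kappa'(\mathsf E_t\|h_t\|^2)^2$. Summing over $t$ and using $\sum a_t^2\le(\sum a_t)^2$ for $a_t\ge0$ gives the upper bound. ∎

So, on the sources, Assumption 1.4 is the assumption behind (1) made uniform over the unknown heads. It does not follow from that assumption at a single choice of heads. On the target, it bounds their fourth-moment constant $C_Z$ uniformly over $\mathcal G$.

### 2.2 Warm-Up: Exactly Balanced Weights

To test a candidate $g$, choose a challenger $g'$ and a matrix $V\in\mathbb R^{r\times q}$. As motivation, suppose that in each task we had predictable weights $a_i\in\mathbb R^q$ with

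$$\sum_ig(x_i)a_i^\top=0,\qquad\sum_ig'(x_i)a_i^\top=V,\qquad\sum_ia_ia_i^\top\preceq\frac CNI.\tag{4}$$

If $g=g_\star$, then $\sum_iy_ia_i^\top$ is pure martingale noise. If $g'=g_\star$, it is $F_tV$ plus martingale noise. We compute this statistic on each half of the trajectory and take the inner product of the two. The next lemma shows that the resulting error grows only as the square root of the total dimension $D=Td_yq$.

**Lemma 2.4.** *Let $E^1,E^2$ be random vectors in $\mathbb R^D$ such that $\mathsf Ee^{\langle v,E^1\rangle}$ and $\mathsf E[e^{\langle v,E^2\rangle}\mid E^1]$ are at most $e^{s\|v\|^2/2}$ for all $v$. Fix $M\in\mathbb R^D$ and $u\ge1$. With probability at least $1-8e^{-u}$, for all $\Delta^1,\Delta^2$ of norm at most $\sqrt s$,*

$$\Big|\langle M+E^1+\Delta^1,M+E^2+\Delta^2\rangle-\|M\|^2\Big|\le\tfrac12\|M\|^2+Cs\big(\sqrt{Du}+u\big).$$

The difficulty is that $a_i$ cannot depend on future covariates, which may contain information about $w_i$. We next achieve (4) approximately under this restriction.

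### 2.3 Representation Learning from Short Mixing Trajectories

Fix $\delta\in(0,1)$ and set

$$\gamma=\frac{\sigma}{B_{\mathcal F}\sqrt{NT}},\qquad L=\log\Big(eT+\frac{B_{\mathcal F}B_{\mathcal G}NT}\sigma\Big),\qquad H=\log\mathsf N_\infty(\mathcal G,\gamma)+qrL+\log\frac1\delta.$$

To form *$n$ blocks of length $b$*, cut $2bn$ consecutive indices into $2n$ equal intervals and keep the even-numbered ones. For a feature map $z:\mathsf X\to\mathbb R^p$, write $z_i=z(x_i)$ and

$$A_j=\frac1b\sum_{i\in\text{block }j}z_iz_i^\top+\gamma^2I,\qquad\Sigma=\mathsf E_t[zz^\top]+\gamma^2I.\tag{5}$$

The *pilot matrix* $\Gamma$ is the positive semidefinite matrix of least Frobenius norm, if one exists, such that

$$\tfrac14\operatorname{median}_j(v^\top A_jv)\le v^\top\Gamma v\le4\operatorname{median}_j(v^\top A_jv)\quad\text{for all }v.\tag{6}$$

We will analyze feature maps that satisfy

$$\mathsf E_t\langle v,z\rangle^4\le25\kappa(v^\top\Sigma v)^2\quad\text{for all }v.\tag{7}$$

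#### Constructing Predictable Weights

The following rule takes a feature map $z$, a matrix $W\in\mathbb R^{p\times q}$ with $q\le p$, and $2n$ blocks of length $b$. Any weight that it does not assign is zero.

1. Compute $\Gamma$ from the first $n$ blocks. If it does not exist, or if $WW^\top\not\preceq81\Gamma$, *abstain* and stop.
2. Put $\tilde z_i=\Gamma^{-1/2}z_i$ and $R_0=\Gamma^{-1/2}W$. Number the remaining blocks $j=1,\dots,n$.
3. For $i$ in block $j$, let $\omega_i=1$ if the sum of $\|\tilde z_{i'}\|^2$ over the indices $i'\le i$ of this block is at most $16Kpb$. Otherwise let $\omega_i=0$. With the convention $K/0=\infty$, set

$$\eta_j=\min\Big\{\frac1{17Kp},\frac K{n\|R_{j-1}\|}\Big\},\qquad a_i=\frac{\eta_j\omega_i}bR_{j-1}^\top\tilde z_i.$$

4. At the end of block $j$, update

$$\tilde A_j=\frac1b\sum_{i\in\text{block }j}\omega_i\tilde z_i\tilde z_i^\top+\gamma^2\Gamma^{-1},\qquad R_j=(I-\eta_j\tilde A_j)R_{j-1}.$$

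Call the weights *balanced* if $\|\sum_iz_ia_i^\top-W\|\le3K\gamma$. This can be checked from the data.

**Proposition 2.5.** *The weight $a_i$ depends only on $x_1,\dots,x_i$, and $\sum_ia_ia_i^\top\preceq\frac{18K}{bn}I$ always holds. Suppose further that (7) holds, $\|z\|\le B$, $b\ge b_\star$ and $n\ge Cp\log(e+B/\gamma)$. Then, with probability at least $1-3e^{-n/100}$:*

*(a) the rule either abstains or produces balanced weights;*

*(b) if $WW^\top\preceq5\Sigma$, it does not abstain.*

#### Bounding the Representation Error

Let $\mathcal G_\gamma$ be a minimal $\gamma$-net of $\mathcal G$. Let $\mathcal V$ be a minimal spectral-norm $\gamma$-net of $\{V\in\mathbb R^{r\times q}:\|V\|\le B_{\mathcal G}\}$. Choose $b\ge b_\star$, put $n=\lfloor N/(8b)\rfloor$, and split the first $8bn$ samples of each source task into two halves.

For each triple $(g,g',V)\in\mathcal G_\gamma^2\times\mathcal V$, run the rule on half $\ell\in\{1,2\}$ of task $t$ with

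$$z=\begin{bmatrix}g\\g'\end{bmatrix},\qquad W=\begin{bmatrix}0\\V\end{bmatrix},\qquad\text{and set}\quad U_t^\ell=\sum_{i\in\text{half }\ell}y_ia_i^\top.$$

In the tradition of estimation by pairwise tests (Birgé, 2006), define

$$\mathsf D(g,g',V)=\sum_{t:\ \text{both halves balanced}}\langle U_t^1,U_t^2\rangle,\qquad\hat g\in\operatorname*{argmin}_{g\in\mathcal G_\gamma}\ \max_{g'\in\mathcal G_\gamma,\,V\in\mathcal V}\mathsf D(g,g',V).\tag{8}$$

**Proposition 2.6.** *Let Assumptions 1.2–1.5 hold and $N\ge Cb(rL+\Lambda H/T)$. With probability at least $1-\delta/2$, every $V_0$ admissible for $\hat g$ satisfies*

$$\sum_{t=1}^T\|F_tV_0\|_F^2\lesssim\frac{\sigma^2}N\Big(\sqrt{Td_yqH}+H\Big).$$

#### Bounding the Target Head Error

Regression on $\hat g$ is misspecified, and the approximation residual may have heavy tails. We handle this with a subset-stability rule in the spirit of Steinhardt et al. (2018).

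Form $n'=4\lceil C(r+\log(1/\delta))\rceil$ target blocks of length $b'=\lfloor N'/(2n')\rfloor$. Compute their pilot matrix $\Gamma$ with $z=\hat g$ and with $\gamma$ replaced by $0$. If it does not exist, output $\hat F=0$. Otherwise:

1. For each set $\mathcal I$ of $n'/2$ blocks, let $\hat F_{\mathcal I}$ be the minimum-norm least-squares head on those blocks.
2. Choose a set $\hat{\mathcal J}$ of $3n'/4$ blocks that minimizes the diameter of $\{\hat F_{\mathcal I}:\mathcal I\subset\hat{\mathcal J}\}$ in the seminorm $\|F\Gamma^{1/2}\|_F$.
3. Output $\hat F=\hat F_{\mathcal I}$ for any $\mathcal I\subset\hat{\mathcal J}$.

**Proposition 2.7.** *Let Assumptions 1.2–1.5 hold and $N'\ge Cb_\star(r+\log(1/\delta))$. Conditionally on the source data, with probability at least $1-\delta/2$,*

$$\mathrm{ER}(\hat F\hat g)\lesssim e(\hat g)+\frac{\sigma^2(d_yr+\log(1/\delta))}{N'}.$$

Combining Lemma 2.2 with Propositions 2.6 and 2.7 gives the main theorem.

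**Theorem 2.8 (Transfer risk bound).** *Let Assumptions 1.2–1.5 hold, let $\mu_X,\mu_F$ be as in Definition 2.1, and choose $b\ge b_\star$. With probability at least $1-\delta$,*

$$\boxed{\ \mathrm{ER}(\hat F\hat g)\lesssim\frac{\sigma^2\big(d_yr+\log(1/\delta)\big)}{N'}+\mu_X\mu_F\frac{\sigma^2}N\left(\sqrt{\frac{d_yqH}T}+\frac HT\right)\ }$$

*provided that*

$$N\ge Cb\Big(rL+\frac{\Lambda H}T\Big),\qquad N'\ge Cb_\star\big(r+\log(1/\delta)\big).$$

The main theorem of Zhang et al. (2024) concerns classes that are $L_\theta$-Lipschitz in a parameter of dimension $d_\theta$ and norm at most $B_\theta$. For these, $\log\mathsf N_\infty(\mathcal G,\gamma)\le d_\theta\log(1+2B_\theta L_\theta/\gamma)$. Our $L$ is comparable to their logarithm $\log(B_{\mathcal F}B_{\mathcal G}NT/\sigma)$ whenever $\sigma\le B_{\mathcal F}B_{\mathcal G}$. The two results compare as follows.

1. **Source term.** Since $2\sqrt{d_yqH/T}\le d_yq+H/T$, our bound is never of larger order than (1). For $d_y=1$ and $T\ge H$, the source term is smaller by a factor of order $rL\sqrt{T/H}$.
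2. **Source burn-in.** By Proposition 2.3, (1) requires $N\gtrsim\Phi(Td_yr+d_\theta)$. For $b\asymp b_\star$ and $\Lambda\lesssim1$, we need only $N\gtrsim\kappa(1+\sqrt\Phi)(rL+H/T)$, so $T$ may be exponentially large in $N$. Even for $\Lambda=T$, our requirement grows only logarithmically in $T$.
3. **Target term.** The confidence term is additive, and no moment constant multiplies the rate.

### 2.4 Optimality of the Rate

**Theorem 2.9 (Minimax lower bound).** *There is a universal $C_0$ with the following property. Let $m,N,N'\ge1$, $Td_y\ge C_0r$, $\mu_X\ge1$ and $\mu_F,\sigma>0$. There are a class $\mathcal G$ with $|\mathcal G|=2^{qm}$, bounds $B_{\mathcal F},B_{\mathcal G}$, and iid covariate laws with $\kappa=3$ such that, under $\mathcal N(0,\sigma^2I)$ noise, every predictor $\hat h$ computed from the source and target data satisfies*

$$\mathrm{ER}(\hat h)\gtrsim\frac{\sigma^2d_yr}{N'}+\min\left\{\mu_X\mu_F\frac{\sigma^2}N\left(\sqrt{\frac{d_yq\log|\mathcal G|}T}+\frac{\log|\mathcal G|}T\right),\ \frac{\sigma^2\log|\mathcal G|}{N'}\right\}$$

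*with probability at least $1/10$, on some instance that satisfies Definition 2.1 and has $\Lambda\le C_0$.*

The second entry of the minimum is the rate for learning $g_\star$ from the target alone. In the construction, $L$ is logarithmic in the problem parameters. For $m\ge rL$ and constant $\delta$ we have $H\asymp\log|\mathcal G|$. Past the burn-in, Theorems 2.8 and 2.9 then agree up to universal constants whenever the first entry is the smaller one.

**Proposition 2.10 (ERM has an error floor).** *Let $N\ge16r$. There is an iid instance with $|\mathcal G|=2$, $\kappa=6$, $\mu_X=\mu_F=1$, $\Lambda\le2$, and $B_{\mathcal F},B_{\mathcal G}$ independent of $T$, on which two-stage ERM has excess risk at least $\sigma^2d_yr/(4N)$ with probability at least $1-C/T$.*

**Remark 2.11 (The role of $\Lambda$).** Take $d_y=r=1$ and $g_\theta(x)=\langle\theta,x\rangle$, with $\theta$ uniform on $\mathbb S^{m-1}$, uniform sign covariates, and no noise. Give head $1$ to the target and to $k$ sources, and head $0$ to the rest, so that $\Lambda\asymp T/k$. Suppose $kN+N'\le m/2$. The component of $\theta$ orthogonal to all informative covariates then has squared norm at least $1/2$ with probability at least $1/2$, and the data do not reveal its sign. Hence every predictor has risk at least $1/2$ with probability at least $1/4$. For $N'\le m/4$, any bound that vanishes with $\sigma$ therefore requires $N\gtrsim\Lambda m/T$.

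## 3 Discussion

We determined the optimal transfer rate for nonlinear representations with linear heads, non-identical covariates and $\phi$-mixing data. It is attained without paying for the estimation of each source head.

The result has three limitations. First, the estimator uses exhaustive search, and it needs $\sigma,B_{\mathcal F},B_{\mathcal G}$ and an upper bound on $b_\star$. It does not need $\mu_X,\mu_F,\Lambda$ or the covariate laws. Second, optimality is in the worst case over classes of a given entropy, and particular classes, such as linear subspaces, may admit faster rates. Third, we do not claim that every factor in the burn-in is necessary.

## A Proofs for Section 2

Mixing is used only through Lemmas B.1 and B.2, whose proofs do not depend on this appendix. We call block $j$ *heavy* if $\operatorname{tr}(\Sigma^\dagger A_j)>Kp$.

### A.1 The Product of Two Replicas

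*Proof of Lemma 2.4.* Integrating the moment bound over $v\sim\mathcal N(0,I/(2s))$ gives $\mathsf Ee^{\|E^\ell\|^2/(4s)}\le2^{D/2}$. By Markov's inequality and Chernoff bounds, with probability at least $1-8e^{-u}$ we have, for $\ell=1,2$,

$$\|E^\ell\|^2\le4s(D+u),\qquad|\langle M,E^\ell\rangle|\le\sqrt{2su}\,\|M\|,\qquad|\langle E^1,E^2\rangle|\le\sqrt{2su}\,\|E^1\|.$$

The last bound is obtained conditionally on $E^1$. Expand the inner product, and apply Cauchy–Schwarz to each term containing some $\Delta^\ell$. The deviation from $\|M\|^2$ is at most $C\sqrt{su}\|M\|+Cs\sqrt{u(D+u)}$. Young's inequality finishes the proof. ∎

### A.2 Predictable Weights

*Proof of Proposition 2.5.* Predictability is immediate from the construction. Whenever the rule does not abstain, (6) gives $\Gamma\succeq\gamma^2I/4$, and step 1 gives $\|R_0\|\le9$. The truncation gives $\|\tilde A_j\|\le16Kp+4$. Hence $0\preceq\eta_j\tilde A_j\preceq I$, and

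$$\|(I-\eta_j\tilde A_j)v\|^2\le\|v\|^2-\eta_jv^\top\tilde A_jv\quad\text{for all }v.\tag{9}$$

**Variance.** Fix a unit $u\in\mathbb R^q$ and put $\lambda_j=\|R_ju\|$. This sequence is non-increasing, and $\eta_j\lambda_{j-1}\le K/n$. By (9),

$$\sum_{i\in\text{block }j}\langle u,a_i\rangle^2\le\frac{\eta_j^2}b(R_{j-1}u)^\top\tilde A_jR_{j-1}u\le\frac{\eta_j}b(\lambda_{j-1}^2-\lambda_j^2)\le\frac{2K}{bn}(\lambda_{j-1}-\lambda_j).$$

Summing over $j$ gives the bound $18K/(bn)$.

**Imbalance.** Summing the updates and multiplying by $\Gamma^{1/2}$ gives

$$W-\sum_iz_ia_i^\top=\Gamma^{1/2}R_n+\gamma^2\Gamma^{-1/2}\sum_{j=1}^n\eta_jR_{j-1}.$$

The last term has norm at most $2K\gamma$. Put $J=\lceil\log_2(2+B/\gamma)\rceil$. By (6), $\|\Gamma^{1/2}\|\le2(B+\gamma)\le2\gamma\,2^J$. So the weights are balanced if $\|R_n\|\le9\cdot2^{-J}$.

**The pilot.** By Lemma B.2, with probability at least $1-2e^{-n/100}$ the pilot exists and $\Sigma/16\preceq\Gamma\preceq16\Sigma$. This proves (b). For the rest of the proof, condition on the covariates through the pilot blocks, and assume that this event holds and that the rule does not abstain.

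**One step.** Say that block $j$ *succeeds for $u$* if $v=R_{j-1}u$ satisfies $v^\top\tilde A_jv\ge\|v\|^2/32$. If the block is not heavy, then $\operatorname{tr}(\Gamma^{-1}A_j)\le16Kp$. In that case nothing is truncated, and $\tilde A_j=\Gamma^{-1/2}A_j\Gamma^{-1/2}$. Lemma B.1, applied to $\Gamma^{-1/2}v$, now shows that success has probability at least $1/2$ given the past. By (9), a success multiplies $\|R_{j-1}u\|^2$ by at most $1-\eta_j/32$.

**Halving the residual.** Let $\tau_k$ be the first $j\ge0$ with $\|R_j\|\le9\cdot2^{-k}$, or $n$ if there is none. Then $\tau_0=0$. Put $D_k=\tau_{k+1}-\tau_k$. For $j>\tau_k$,

$$\eta_j\ge\eta^{(k)}:=\min\Big\{\frac1{17Kp},\frac{K2^k}{9n}\Big\}.$$

For a unit $u$, any $m_k=\lceil96/\eta^{(k)}\rceil$ successes after time $\tau_k$ therefore bring $\|R_ju\|$ to at most $e^{-3/2}\cdot9\cdot2^{-k}\le9\cdot2^{-k-2}$.

Take a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. The spectral norm is at most twice the maximum over this net. So if $D_k>d$, some net point has fewer than $m_k$ successes in the $d$ blocks after $\tau_k$. Count blocks beyond $n$ as successes. For each net point, the number $Y$ of successes in these $d$ blocks satisfies $\mathsf E2^{-Y}\le(3/4)^d$, conditionally on the past at $\tau_k$. Under the same conditioning, it follows that

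$$\mathsf P(D_k>d)\le5^q2^{m_k}(3/4)^d,\qquad\mathsf E(8/7)^{D_k}=1+\frac17\sum_{d\ge0}(8/7)^d\,\mathsf P(D_k>d)\le2\cdot5^q2^{m_k}.$$

Moreover, $\sum_{k<J}m_k\le CpJ+1728n/K\le CpJ+n/20$. If $\|R_n\|>9\cdot2^{-J}$, then $\sum_{k<J}D_k=n$. By iterated conditioning and Markov's inequality, this has probability at most

$$(7/8)^n(2\cdot5^q)^J\,2^{CpJ+n/20}.$$

This is at most $e^{-n/100}$ once $n$ exceeds a large constant multiple of $pJ$, which proves (a). ∎

### A.3 Bounding the Representation Error

*Proof of Proposition 2.6.* Fix $g^\circ\in\mathcal G_\gamma$ within $\gamma$ of $g_\star$. We analyze two deterministic families of triples separately:

- *null triples* $(g^\circ,g',V)$, with arbitrary $g'\in\mathcal G_\gamma$ and $V\in\mathcal V$;
- *signal triples* $(g,g^\circ,V)$, with $g\in\mathcal G_\gamma$ and $V\in\mathcal V$ within $\gamma$ of some $V_0$ admissible for $g$.

A volume bound gives $|\mathcal V|\le(1+2B_{\mathcal G}/\gamma)^{qr}\le e^{2qrL}$, so there are at most $2e^{2H}$ such triples. The burn-in ensures that $N\le16bn$ and that $n$ exceeds a large constant multiple of $rL+\Lambda H/T$.

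**Step 1: Proposition 2.5 applies.** For a triple of either kind, let $z^\star$ be $z$ with the designated copy of $g^\circ$ replaced by $g_\star$. On any source task,

$$\|\langle v,z^\star\rangle\|_{L^2}+\gamma\|v\|\le\|\langle v,z\rangle\|_{L^2}+2\gamma\|v\|\le\sqrt{5v^\top\Sigma v}.\tag{10}$$

Assumption 1.4 bounds $\|\langle v,z\rangle\|_{L^4}$ by $\kappa^{1/4}$ times the left side of (10), so (7) holds. For a signal triple and $v=(v_1,v_2)$, admissibility gives

$$\|W^\top v\|\le\|V_0^\top v_2\|+\gamma\|v\|\le\|\langle v,z^\star\rangle\|_{L^2}+\gamma\|v\|.$$

Hence $WW^\top\preceq5\Sigma$. Finally, $p=2r$ and $\log(e+\sqrt2B_{\mathcal G}/\gamma)\lesssim L$, so $n$ is large enough.

**Step 2: few tasks fail.** For a null triple, let $S$ be the set of tasks in which some half neither abstains nor is balanced. For a signal triple, let $S$ be the set of tasks in which some half is not balanced. An abstaining half has $U_t^\ell=0$, so in both cases

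$$\mathsf D=\sum_{t\notin S}\langle U_t^1,U_t^2\rangle.$$

Tasks belong to $S$ independently, each with probability at most $6e^{-n/100}$. Put $k_0=\min\{T/\Lambda,H/L\}\ge1$. Since $L\ge\log(eT)$, the burn-in gives

$$\mathsf P(|S|\ge k_0)\le(6Te^{-n/100})^{k_0}\le e^{-k_0n/200}\le e^{-8H}.$$

**Step 3: signal, noise and bias.** Let $M_t=0$ for a null triple and $M_t=F_tV$ for a signal triple. Write $U_t^\ell=M_t+E_t^\ell+\Delta_t^\ell$, where, with sums taken over half $\ell$,

$$E_t^\ell=\sum_iw_ia_i^\top,\qquad\Delta_t^\ell=\Big(F_t\sum_ig^\circ(x_i)a_i^\top-M_t\Big)+F_t\sum_i(g_\star-g^\circ)(x_i)a_i^\top.$$

For $t\notin S$, the bracket has Frobenius norm at most $3KB_{\mathcal F}\gamma$. Since $\sum_ia_ia_i^\top\preceq(288K/N)I$, the last term has Frobenius norm at most $\sqrt{288K}B_{\mathcal F}\gamma$. Put $s=C\sigma^2/N$ with $C$ large. By the choice of $\gamma$,

$$\sum_{t\notin S}\|\Delta_t^\ell\|_F^2\le s.$$

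For any fixed $Z\in\mathbb R^{d_y\times q}$, predictability and Assumption 1.2 make

$$\exp\Big(\sum_i\langle Za_i,w_i\rangle-\frac{\sigma^2}2\sum_i\|Za_i\|^2\Big)$$

a supermartingale along the half. Also, $\sigma^2\sum_i\|Za_i\|^2\le s\|Z\|_F^2$ always. Hence $\mathsf Ee^{\langle Z,E_t^\ell\rangle}\le e^{s\|Z\|_F^2/2}$, conditionally on the task's history before half $\ell$. By independence of tasks, for each *fixed* $S'\subseteq[T]$ the stacked vectors $(E_t^\ell)_{t\notin S'}$ satisfy the hypotheses of Lemma 2.4, with $D\le Td_yq$.

**Step 4: union bound.** The set $S$ may depend on the noise, so we take a union bound over its possible values. At most $(T+1)^{k_0}\le e^H$ sets have size below $k_0$. Apply Lemma 2.4 with $u=9H$ to each triple and each such set. Together with Step 2, the total failure probability is at most

$$2e^{2H}\big(e^{-8H}+8e^{H}e^{-9H}\big)=18e^{-6H}\le\delta/2,$$

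because $H\ge1+\log(1/\delta)$. Put $\psi=s(\sqrt{Td_yqH}+H)$. Outside the failure event, every null triple has $\mathsf D\le C\psi$. By (3), every signal triple has

$$\mathsf D\ge\frac12\sum_{t\notin S}\|F_tV\|_F^2-C\psi\ge\frac14\sum_{t=1}^T\|F_tV\|_F^2-C\psi.$$

**Step 5: conclusion.** Let $V_0$ be admissible for $\hat g$, and choose $V\in\mathcal V$ within $\gamma$ of it. Then $(\hat g,g^\circ,V)$ is a signal triple, and (8) gives

$$\mathsf D(\hat g,g^\circ,V)\le\max_{g',V'}\mathsf D(g^\circ,g',V')\le C\psi.$$

Thus $\sum_t\|F_tV\|_F^2\lesssim\psi$. Finally, $\sum_t\|F_t(V-V_0)\|_F^2\le TB_{\mathcal F}^2\gamma^2=\sigma^2/N\lesssim\psi$. ∎

### A.4 Bounding the Target Head Error

*Proof of Proposition 2.7.* Condition on the sources. The features $z=\hat g$ satisfy (7) with $\gamma=0$, and they lie almost surely in the range of $\Sigma$. If $\Sigma=0$, every head has risk $e(\hat g)$. Otherwise, restrict to this range and whiten, so that $\Sigma=I$.

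Let $F^\circ$ be the population least-squares head, and put $\rho=F_0g_\star-F^\circ z$. Then

$$\mathsf E_0\|\rho\|^2=e(\hat g),\qquad\mathrm{ER}(Fz)=e(\hat g)+\|F-F^\circ\|_F^2.$$

Call a block *good* if it is not heavy and its average of $\|\rho\|^2$ is at most $Ke(\hat g)$. The burn-in gives $b'\ge b_\star$. By Lemma B.1 and (12) below, at least $3n'/4$ blocks are good with probability at least $1-e^{-n'/100}$. Assume this, together with the event of Lemma B.2.

For a set $\mathcal I$ of $n'/2$ blocks, put $Q=\sum z_iz_i^\top$ and $Y=\sum w_iz_i^\top$. The sums run over its $m=b'n'/2\ge N'/8$ samples. In each direction, at least $0.4n'$ of these blocks satisfy the lower bound of Lemma B.2, so $Q\succeq(m/5)I$. If all blocks of $\mathcal I$ are good, then also

$$\operatorname{tr}Q\le Krm,\qquad\sum\|\rho(x_i)\|^2\le Km\,e(\hat g).$$

We bound $Y$ by the method of mixtures (see Abbasi-Yadkori et al., 2011). For each fixed $Z$, the variable $\exp(\langle Z,Y\rangle-\sigma^2\operatorname{tr}(ZQZ^\top)/2)$ has mean at most one. Integrate over $Z$ with independent $\mathcal N(0,1/(\sigma^2m))$ entries, and apply Markov's inequality. With probability at least $1-e^{-n'}$,

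$$\|Y(Q+mI)^{-1/2}\|_F^2\le\sigma^2\big(d_y\log\det(I+Q/m)+2n'\big).$$

This holds for all $\mathcal I$ with probability at least $1-(2/e)^{n'}$. Now

$$\hat F_{\mathcal I}-F^\circ=\Big(Y+\sum\rho(x_i)z_i^\top\Big)Q^{-1}.$$

Orthogonal projection gives $\|\sum\rho(x_i)z_i^\top Q^{-1/2}\|_F^2\le\sum\|\rho(x_i)\|^2$. We also have $Q^{-2}\preceq(30/m)(Q+mI)^{-1}$ and $\log\det(I+Q/m)\le\operatorname{tr}Q/m$. So every $\mathcal I$ consisting of good blocks satisfies

$$\|\hat F_{\mathcal I}-F^\circ\|_F^2\le\zeta^2:=C\Big(e(\hat g)+\frac{\sigma^2(d_yr+n')}{N'}\Big).$$

Fix a set $\mathcal J$ of $3n'/4$ good blocks. The pilot seminorm is within a factor $4$ of the Frobenius norm, so the heads from $\mathcal J$ have pilot diameter at most $8\zeta$. The heads from $\hat{\mathcal J}$ therefore have Frobenius diameter at most $32\zeta$. Since $|\mathcal J\cap\hat{\mathcal J}|\ge n'/2$, one of them is within $\zeta$ of $F^\circ$. Hence $\|\hat F-F^\circ\|_F\le33\zeta$. The total failure probability is at most $4e^{-n'/100}\le\delta/2$. ∎

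### A.5 Lower Bounds

*Proof of Theorem 2.9.* Write $x=(x_{[1]},\dots,x_{[q]},x')\in[-1,1]^{qm+r-q}$, where each $x_{[k]}$ has $m$ coordinates. Let $\mathcal G$ consist of the maps

$$g_\theta(x)=\big(\langle\theta_1,x_{[1]}\rangle,\dots,\langle\theta_q,x_{[q]}\rangle,x'\big),\qquad\theta_k\in\{\pm m^{-1/2}\}^m.$$

Target covariates are uniform sign vectors. Source covariates are uniform sign vectors multiplied by $\mu_X^{-1/2}$. Then Assumption 1.4 holds with $\kappa=3$, and $\overline\Sigma^{(0)}_g=\mu_X\overline\Sigma_g^{(t)}$. Take $B_{\mathcal G}=\sqrt{qm+r}$, and let $B_{\mathcal F}$ be the largest Frobenius norm of the heads below.

**Random heads.** Let $\Xi_1,\dots,\Xi_T$ be independent uniform sign matrices of size $d_y\times r$. The singular values of a $k\times r$ uniform sign matrix lie within $C(\sqrt r+u)$ of $\sqrt k$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). There are at most $(eC_0)^{T/C_0}$ sets $S$ with $|S|<T/C_0$. Take $u^2=(T/C_0)\log(eC_0)+\log200$. For large $C_0$, with probability at least $0.99$, all these sets satisfy

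$$\tfrac34Td_yI\preceq\sum_{t\notin S}\Xi_t^\top\Xi_t\preceq\tfrac54Td_yI.\tag{11}$$

In both families below, (11) implies $\Lambda\le C_0$.

**Reduction to testing.** We use Assouad's argument. Suppose that the target function has $D$ coefficients $\pm a$ in an orthonormal system, with uniform independent signs that are also independent of $\Xi$. Suppose that flipping any one sign changes the law of the data, averaged over $\Xi$, by at most $1/2$ in total variation.

Then every estimator gets each sign wrong with probability at least $1/4$. It therefore gets at least $D/8$ signs wrong with probability at least $1/8$. Apply this to the signs of the coefficients of $\hat h$, use Bessel's inequality, and discard the event that (11) fails. We obtain an instance satisfying (11) on which $\mathrm{ER}(\hat h)\ge a^2D/8$ with probability at least $1/10$.

**The target term.** Fix $\theta$. Let $F_0$ have entries $\pm\beta$, with $\beta^2=c\sigma^2/N'$. Let $F_t=\alpha\Xi_t$, with $\alpha^2=2r\beta^2/\mu_F$. Head coverage follows from (11) and $F_0^\top F_0\preceq d_yr\beta^2I$. Flipping one sign costs Kullback–Leibler divergence $2c$. For small $c$, the reduction gives risk $\gtrsim\sigma^2d_yr/N'$.

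**The representation term.** Now let $\theta$ be uniform. Let $F_t$ be $\alpha\Xi_t$ with its last $r-q$ columns set to zero. Let $F_0$ have $\beta$ in its $q$ diagonal entries and zeros elsewhere. Choose

$$\lambda=c\max\Big\{\frac m{Td_y},\sqrt{\frac m{Td_y}}\Big\},\qquad\alpha^2=\frac{\lambda\mu_X\sigma^2}N,\qquad\beta^2=\min\Big\{\frac{\mu_F\alpha^2d_y}2,\frac{c\sigma^2m}{N'}\Big\}.$$

Again (11) gives head coverage. Flip one coordinate of $\theta_k$. The target data contribute Kullback–Leibler divergence $2N'\beta^2/(m\sigma^2)\le2c$.

For the sources, reveal all covariates and all columns of the $\Xi_t$ except the $k$-th. This can only increase the distance between the two laws. Subtract the known contributions from the responses and divide by $\sigma$. This leaves $Td_y$ conditionally independent vectors in $\mathbb R^N$, each with a law of the form

$$Q_u=\tfrac12\mathcal N(u,I)+\tfrac12\mathcal N(-u,I).$$

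The parameters $u,u'$ under the two hypotheses satisfy $\|u-u'\|^2=4\lambda/m$ and $\mathsf E\|u\|^2=\mathsf E\|u'\|^2=\lambda$.

The score of $Y\sim Q_u$ in direction $v$ is $\langle v,Y\rangle\tanh\langle u,Y\rangle-\langle v,u\rangle$. It is a conditional expectation of the score with the mixture sign revealed, so its variance is at most $\|v\|^2$. For $\|u\|\le1$, its variance is also at most $\mathsf E[\langle v,Y\rangle^2\langle u,Y\rangle^2]\lesssim\|v\|^2\|u\|^2$. Integrating the derivative of the square-root density along the segment from $u$ to $u'$ bounds the squared Hellinger distance:

$$\int\big(\sqrt{dQ_u}-\sqrt{dQ_{u'}}\big)^2\lesssim\|u-u'\|^2\min\{1,\|u\|^2+\|u'\|^2\}.$$

Squared Hellinger distance is subadditive over products and is at most the Kullback–Leibler divergence. Averaging over the revealed variables, its value for the full data is at most

$$C\,Td_y\min\{\lambda,\lambda^2\}/m+2c\le(C+2)c.$$

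For small $c$, the total variation is thus at most $1/2$. The reduction, with $D=qm$ and $a^2=\beta^2/m$, gives risk at least $q\beta^2/8$. This has the order of the minimum in the theorem. Taking the larger of the two lower bounds completes the proof. ∎

*Proof of Proposition 2.10.* Let $x=(j,\xi)$ be uniform on $\{1,2\}\times\{\pm1\}^r$ in every task. Let $g_k(x)=\mathbf 1\{j=k\}\xi$, $\mathcal G=\{g_1,g_2\}$ and $g_\star=g_1$. All tasks have the same head $F$, with $\|F\|_F^2=\sigma^2d_yr/(2N)$. The noise is zero when $j=1$ and $\mathcal N(0,\sigma^2I)$ when $j=2$. Since all tasks are identical, $\mu_X=\mu_F=1$ and $\Lambda\le2$. The bound $\mathsf E\langle v,\xi\rangle^4\le3\|v\|^4$ gives $\kappa=6$.

ERM chooses the representation whose fitted heads most reduce the total sum of squares. On one task, the reduction for $g_1$ is $\sum_i\|Fg_1(x_i)\|^2$, which has mean $\sigma^2d_yr/4$.

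With an unconstrained head, the reduction for $g_2$ is conditionally $\sigma^2\chi^2_{d_yR}$, where $R$ is the rank of the observed $g_2$-features. A proper subspace contains at most half of the sign vectors. So, until the rank is full, each sample raises it with probability at least $1/4$. By Markov's inequality, $\mathsf P(R=r)\ge3/4$ for $N\ge16r$. By monotone convergence, the mean reduction with heads in $\mathcal F$ is at least $\sigma^2d_yr/2$ once $B_{\mathcal F}$ is large enough.

Both reductions have second moment at most $C(\sigma^2d_yr)^2$. By Chebyshev's inequality, ERM selects $g_2$ with probability at least $1-C/T$. Every head on $g_2$ has excess risk at least $\mathsf E_0\|Fg_1\|^2=\sigma^2d_yr/(4N)$. ∎

## B Properties of Blocks of Mixing Sequences

Consider $n$ blocks of length $b\ge b_\star$ from one task. Define $A_j$ and $\Sigma$ by (5), with any $\gamma\ge0$, and assume (7). Put $\varepsilon=10^{-3}$. The *past* of a block consists of all covariates before the discarded interval that precedes it. The first lemma gives a block small-ball property in the spirit of Simchowitz et al. (2018).

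**Lemma B.1.** *Conditionally on the past of block $j$, each of the following events has probability at most $\varepsilon$:*

*(a) $v^\top A_jv\notin[\tfrac12v^\top\Sigma v,\tfrac32v^\top\Sigma v]$, for a given $v$ determined by the past;*

*(b) the block average of a fixed function $f\ge0$ exceeds $K\mathsf E_tf$;*

*(c) the block is heavy.*

*Proof.* Since $\phi$ is non-increasing, the inequality in (2) holds for every $b\ge b_\star$, and it implies $\phi(b)\le\varepsilon/2$. By Assumption 1.5, it suffices to bound the unconditional probabilities by $\varepsilon/2$, with $v$ fixed.

Ibragimov's (1962) covariance inequality gives $|\operatorname{Cov}(f(x_k),f(x_{k+i}))|\le2\sqrt{\phi(i)}\,\mathsf E_tf^2$ for square-integrable $f$. Hence

$$\operatorname{Var}(v^\top A_jv)\le\frac4b\sum_{i=0}^{b-1}\sqrt{\phi(i)}\cdot25\kappa(v^\top\Sigma v)^2\le10^{-4}(v^\top\Sigma v)^2.$$

Chebyshev's inequality gives (a), and Markov's inequality gives (b). For (c), apply (b) to $f=\operatorname{tr}(\Sigma^\dagger(zz^\top+\gamma^2I))$, whose mean is at most $p$. ∎

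Suppose that each block carries an event, determined by the covariates up to its end, whose probability given the past is at most $\varepsilon'$. By iterated conditioning, the number $Y$ of these events that occur satisfies

$$\mathsf Ee^Y\le e^{2\varepsilon'n},\qquad\text{and so}\qquad\mathsf P(Y>2\varepsilon'n+n/100)\le e^{-n/100}.\tag{12}$$

We make the comparison uniform in $v$ by Gaussian perturbation, as in Oliveira (2016).

**Lemma B.2.** *If $n\ge Cp$, then with probability at least $1-2e^{-n/100}$ the following holds. For every $v$, at least $0.9n$ blocks satisfy*

$$\tfrac14v^\top\Sigma v\le v^\top A_jv\le4v^\top\Sigma v.\tag{13}$$

*On this event, the pilot matrix exists and $\Sigma/16\preceq\Gamma\preceq16\Sigma$.*

*Proof.* Almost surely, every $A_j$ vanishes on the kernel of $\Sigma$. We may therefore restrict to the range and take $\Sigma=I$. By (12), at most $0.012n$ blocks are heavy, with probability at least $1-e^{-n/100}$.

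Let $Y(\theta)$ count the blocks with $\theta^\top A_j\theta\notin[\frac12\|\theta\|^2,\frac32\|\theta\|^2]$. Put $\beta=200(K+1)p$ and $\pi_v=\mathcal N(v,I/\beta)$. By (12), Fubini's theorem and Markov's inequality, $\log\int e^Yd\pi_0\le0.012n$ with probability at least $1-e^{-n/100}$. On this event, the Donsker–Varadhan inequality gives, for all unit $v$,

$$\int Yd\pi_v\le\mathrm{KL}(\pi_v\|\pi_0)+\log\int e^Yd\pi_0\le\beta/2+0.012n\le0.02n.$$

Fix a unit $v$ and a block $j$ that is not heavy, and draw $\xi\sim\pi_0$. Then $\mathsf E_\xi[\|\xi\|^2+\xi^\top A_j\xi]\le1/200$. So, with probability at least $1/2$, both $\|\xi\|$ and $\|A_j^{1/2}\xi\|$ are at most $0.1$. If in addition $j$ is not counted in $Y(v+\xi)$, then

$$\tfrac12<0.9/\sqrt2-0.1\le\|A_j^{1/2}v\|\le1.1\sqrt{3/2}+0.1<2,$$

so (13) holds. Thus each non-heavy block that violates (13) contributes at least $1/2$ to $\int Yd\pi_v$. There are at most $0.04n$ such blocks, and hence at most $0.052n$ violations in total.

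In particular, the median of $v^\top A_jv$ is within a factor $4$ of $v^\top\Sigma v$ for every $v$. Therefore $\Sigma$ satisfies (6), and every solution of (6) lies between $\Sigma/16$ and $16\Sigma$. ∎
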